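\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}\def\E{\mathbb E}\def\R{\mathbb R}\def\Q{\mathbb Q}
\def\Ab{\mathbf A}\def\Eb{\mathbf E}\def\Hc{\mathcal H}\def\Nc{\mathcal N}
\def\F{\mathcal F}\def\Ah{\widehat A}\def\hv{\widehat\vartheta}
\def\Rh{\widehat R}\def\Rs{R^\star}\def\Ind{\mathbf 1}\def\eps{\varepsilon}
\def\up{\mathord{\uparrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\wrap}{wrap}

\begin{document}
\title{When is the wrapping hull optimal?\\
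Minimax rates and exact constants\\ for volume estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set from an intersection stable class is observed through a Poisson point
process of known intensity. The wrapping hull of the points yields the best
unbiased estimator of its volume. We ask whether a biased estimator can do
better, and answer in terms of axioms on the class, with no geometric
assumptions. If the class is also stable under unions and its minimax risk has
order $\lambda^{-1-\alpha}$ for some $0<\alpha<1$, then the hull estimator is
asymptotically minimax with the exact constant. This covers the lower sets of
an arbitrary order on a measure space. For monotone sets in the unit square the
minimax risk is asymptotic to $\sqrt{\pi/2}\,\lambda^{-3/2}$. Exact minimaxity
also holds uniformly over all finite convex geometries of bounded
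Carath\'eodory number, at a fixed sampling rate. For every class generated by a
Vapnik--Chervonenkis family, the hull estimator attains any polynomial minimax
rate up to a logarithmic factor. Intersection stability alone is not enough: in
one such class every unbiased estimator loses a power of the intensity.
\end{abstract}

\section{Introduction}

The volume of a set can be estimated from random points more accurately than
the set itself. Optimal rates were found by \citet{KT} and \citet{Gay} for
H\"older and convex supports, and by \citet{APR} under a rolling ball
condition. \citet{RS} and \citet{BR} discovered that, in the Poisson model,
H\"older, monotone and convex supports admit unbiased estimators of uniformly
minimal variance (UMVU). \citet{Bal} traced this to a single property of these
classes, their stability under intersections, and proposed one estimator for
all classes with that property. It is built from the \emph{wrapping hull}, the
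smallest member of the class containing the data.

This unified the estimators, but not the theory of their optimality. The UMVU
property says nothing about biased competitors, and in nonparametric problems
these usually win. The only general minimax lower bound in \citet{Bal} is the
parametric one. Better bounds have been obtained one class at a time, by
perturbing a smooth boundary, and they leave the constant open. The purpose of
this paper is to derive optimality among \emph{all} estimators from axioms of
the same kind as intersection stability.

\subsection{Main results and the structure}

We observe a Poisson point process of intensity $\lambda$ on an unknown set $A$
from an intersection stable class $\Ab$. Let $N$ be the number of points, $\Ah$
their wrapping hull, and $\hv=\E[N\mid\Ah]/\lambda$ the \emph{hull estimator}
of the volume $|A|$. In the familiar examples $\hv=|\Ah|+N_\partial/\lambda$,
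where $N_\partial$ counts the points that span the hull. We compare
\[
 \Rh(\lambda)=\sup_{A\in\Ab}\E_A(\hv-|A|)^2
 \qquad\text{with}\qquad
 \Rs(\lambda)=\inf_{\widetilde\vartheta}\sup_{A\in\Ab}
 \E_A(\widetilde\vartheta-|A|)^2,
\]
where the infimum is over all estimators. Throughout, $f\lesssim g$ means
$f=O(g)$, $f\asymp g$ means $f\lesssim g\lesssim f$, and $f\sim g$ means
$f/g\to1$.

\begin{itemize}
\item If $\Ab$ is also stable under unions, then for $0<\alpha<1$
\[
 \Rs(\lambda)\asymp\lambda^{-1-\alpha}\quad\Longrightarrow\quad
 \Rh(\lambda)\sim\Rs(\lambda)
\]
(Theorem~\ref{thm:union}). No assumption on dimension, smoothness or entropy is
made, and the value of the constant need not be known.
\item On a finite ground set, union stability can be weakened. For fixed
$\lambda$ and $k$, we have $\Rh/\Rs\to1$ as $\Rh\to\infty$, uniformly over all
convex geometries of Carath\'eodory number at most $k$
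(Theorem~\ref{thm:finite}).
\item For every intersection stable class, the minimax risk controls the volume
of the wet parts of its members (Theorem~\ref{thm:wet}). As a consequence, if
the class is generated by a Vapnik--Chervonenkis (VC) family, then
$\Rs\lesssim\lambda^{-1-\alpha}$ implies
$\Rh\lesssim\lambda^{-1-\alpha}(\log\lambda)^\alpha$.
\item There is an intersection stable class with $\Rs\asymp\lambda^{-3/2}$ and
$\Rh\gtrsim\lambda^{-4/3}$. Two further examples show that neither the rate
condition in the first result nor the Carath\'eodory condition in the second
can be dropped.
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:rates} treats
rates. Section~\ref{sec:info} gives an information inequality for arbitrary
intersection stable classes, from which Section~\ref{sec:exact} derives the
exact constants. Examples and counterexamples are collected in
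Section~\ref{sec:classes}. Two proofs are placed in the Appendix.

The intensity is known throughout; the lower bounds hold all the more when it
is not. For classes in $\R^d$ that are not stable under unions, such as the
$r$-convex sets, we obtain the optimality of the exponent and make no claim
about the constant.

\subsubsection{A simple example with independent cells}

Let $A$ be an arbitrary subset of $n$ cells, each of which is seen with
probability $p$ if it belongs to $A$. The unbiased estimator of $|A|$ is the
number of cells seen, divided by $p$. Its largest variance is $n(1-p)/p$.
Comparing two fixed sets gives no useful lower bound, since deleting many given
cells is detected at once. Suppose instead that each cell is deleted with
probability $s/\sqrt n$. The data then form a regular Bernoulli model with
parameter $s$. The size of $A$ is $n-s\sqrt n$, up to fluctuations of order
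$n^{1/4}$, which are negligible. So estimating $|A|$ amounts to estimating $s$,
and the classical information bound gives $n(1-p)/p$ asymptotically.

We show that intersection stability always provides regular models of this
kind, even when the pieces that can be deleted overlap. The work lies in
finding enough such pieces from the axioms alone.

\subsection{Relationship to earlier work}

\citet{LM,LM2} developed the probabilistic theory of Poisson hulls on abstract
spaces, including variance identities and normal approximation. Their hulls
with the prime property correspond to our union stable classes. \citet{CDH}
study leave-one-out estimators for convex hulls and for arbitrary partial
orders, and prove general error bounds. These works analyse given estimators;
our concern is the matching lower bound. \citet{RSH} obtain Bernstein--von
Mises theorems for the integral of a piecewise constant support boundary. For
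minimax estimation of a monotone set itself, see \citet{KST}.

Several ideas are borrowed. Traps go back to \citet{Ken} and wet parts to
\citet{BL}. Our priors have the area-interaction form of \citet{WR}. That a
convex cone of perturbations suffices for an information bound is known from
semiparametric theory, see \citet[Theorem~25.21]{vdV}. The trade-off between
bias and variance for sums of many independent components is analysed by
\citet{PW}.

\section{The Poisson model and the wrapping hull}\label{sec:model}

Let $(\Eb,\mathcal E,|\cdot|)$ be a finite measure space with $\mathcal E$
countably generated. We call $|B|$ the \emph{volume} of $B$ and
$\mu(B)=\lambda|B|$ its \emph{mass}. Under $\P_A$ we observe a Poisson process
$\Nc$ with intensity measure $\mu(\,\cdot\cap A)$. We write $N=\Nc(\Eb)$ and
$Y(U)=\Ind(\Nc(U)=0)$, and call $U$ \emph{vacant} if $Y(U)=1$. The following
assumption is in force everywhere.

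\begin{assumption}\label{ass}
The class $\Ab\subseteq\mathcal E$ contains $\varnothing$ and $\Eb$ and is
stable under countable intersections.
\end{assumption}

A set $U\subseteq A$ is \emph{removable} from $A\in\Ab$ if
$A\setminus U\in\Ab$. Countable unions of removable sets are removable. If
$B\subseteq A$ is another member, then $U\cap B$ is removable from $B$. The
likelihood ratio is
\begin{equation}\label{eq:lik}
 \frac{d\P_{A\setminus U}}{d\P_A}=e^{\mu(U)}Y(U).
\end{equation}

A \emph{trap system} is a countable family $\Hc$ of complements of members,
called traps, such that the complement of every member is a limit in measure of
finite unions of traps. One always exists, by separability of $L^1$.

\begin{definition}
The \emph{wrapping hull} is
$\Ah=\Eb\setminus\bigcup\{H\in\Hc:Y(H)=1\}$. We denote by $\F$ the
$\sigma$-algebra generated by the variables $Y(H)=\Ind(H\cap\Ah=\varnothing)$,
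$H\in\Hc$, completed under $\P_\Eb$. The \emph{hull estimator} is
$\hv=\E_\Eb[N\mid\F]/\lambda$.
\end{definition}

Let $G$ be the complement of a member, and take finite unions of traps $G_n$
with $\sum_n|G_n\triangle G|<\infty$. By the Borel--Cantelli lemma, almost
surely $Y(G_n)=Y(G)$ for large $n$, and almost every point of $G$ lies in $G_n$
for large $n$. So $Y(G)$ is $\F$-measurable, and almost surely $Y(G)=1$ implies
$|\Ah\cap G|=0$. It follows that $|\Ah\setminus A|=0$ almost surely under
$\P_A$, and that $\Ah$ and $\F$ do not depend on $\Hc$, up to null sets. By
\eqref{eq:lik}, $\hv=\E_A[N\mid\F]/\lambda$ for every $A\in\Ab$.

\begin{remark}
For the usual geometric classes, $\Ah$ is the hull of \citet{Bal} up to a null
set. The formula $\hv=|\Ah|+N_\partial/\lambda$ given there needs more than
intersection stability: for $\Ab=\{\varnothing,\Eb\}$ one finds
$\hv=|\Eb|\Ind(N>0)/(1-e^{-\lambda|\Eb|})$. This is why we work with the
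conditional expectation.
\end{remark}

Let $V(\lambda)=\sup_{A\in\Ab}\E_A|A\setminus\Ah|$ be the largest expected
missing volume. The first part of the next lemma is the UMVU property of
\citet{Bal}.

\begin{lemma}\label{lem:umvu}
The estimator $\hv$ is UMVU, and $\Rh(\lambda)\le 2V(\lambda/2)/\lambda$.
\end{lemma}

\begin{proof}
Let $\widetilde\vartheta$ be unbiased on $\Ab$, possibly randomised. By
\eqref{eq:lik}, $\E_A[(\widetilde\vartheta-N/\lambda)Y(U)]=0$ for every
removable $U$. The events $\{Y(U)=1\}$ form a $\pi$-system that generates $\F$
up to $\P_A$-null sets. Hence $\E_A[\widetilde\vartheta\mid\F]=\hv$, and $\hv$
has the smaller variance. Now split $\Nc$ into independent processes
$\Nc_1,\Nc_2$ of intensity $\lambda/2$, and let $\Ah_1$ be the hull of $\Nc_1$.
Given $\Nc_1$, the estimator $|\Ah_1|+2\Nc_2(\Eb\setminus\Ah_1)/\lambda$ has
mean $|A|$ and variance $2|A\setminus\Ah_1|/\lambda$.
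\end{proof}

\section{Optimal rates for intersection stable classes}\label{sec:rates}

Define the \emph{depth} of a point $x\in A$, and the largest volume of a
\emph{wet part}, by
\[
 v_A(x)=\inf\{|H\cap A|:x\in H\in\Hc\},\qquad
 W(\delta)=\sup_{A\in\Ab}|\{x\in A:v_A(x)<\delta\}| .
\]

\begin{theorem}\label{thm:wet}
For every class satisfying Assumption~\ref{ass} and every $\lambda>0$,
\[
 W(1/\lambda)\le\frac4\lambda+160\sum_{j\ge0}\lambda_j\Rs(\lambda_j),
 \qquad\lambda_j=(4/3)^j\lambda .
\]
\end{theorem}

The hypercube argument asks for disjoint perturbations, which a general class
need not have. The following lemma allows them to overlap.

\begin{lemma}\label{lem:cube}
Let $U_1,\dots,U_n$ be removable from $A$, each of mass at most $1$, and let
$u=|\bigcup_iU_i|$. If $\sum_i|U_i|\le4u/3$, then
$u\le\max\{1/\lambda,\,160\lambda\Rs(\lambda)\}$.
\end{lemma}

\begin{proof}
Assume $\lambda u\ge1$. Collect the sets into groups whose masses add up to a
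number in $[1,2]$, apart from one group that may be lighter. The unions
$G_1,\dots,G_m$ of the groups are removable, and
$m\le4\lambda u/3+1\le7\lambda u/3$. Let $x_l$ be the volume covered by $G_l$
and by no other group. Then $\sum_lx_l\ge2u-\sum_i|U_i|\ge2u/3$.

For $J\subseteq\{1,\dots,m\}$ put $G_J=\bigcup_{l\in J}G_l$. Draw $J$ with
probability proportional to $e^{-\mu(G_J)}$, and let the unknown set be
$A\setminus G_J$. By \eqref{eq:lik}, the posterior law of $J$ is uniform on the
subsets of $\{l:Y(G_l)=1\}$. Adding $l$ to $J$ increases $|G_J|$ by at least
$x_l$. By Bessel's inequality on the discrete cube, the posterior variance of
$|G_J|$ is therefore at least $\frac14\sum_lY(G_l)x_l^2$. Each $G_l$ is vacant
with probability at least $e^{-2}$, whatever $J$ is. The Bayes risk thus gives
\[
 \Rs(\lambda)\ge\frac{1}{4e^2}\,\frac{(2u/3)^2}{m}
 \ge\frac{u}{21e^2\lambda}\ge\frac{u}{160\lambda}.\qedhere
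\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wet}]
The wet part of $A$ is the union of the sets $H\cap A$ of volume below
$1/\lambda$. By monotone convergence it suffices to bound the volume covered in
$A$ by a finite list of such traps. Put $A_0=A$. Suppose that $A_j\in\Ab$ and
that $|H\cap A_j|\le1/\lambda_j$ for every listed trap. Go through the list,
and select $H$ if at least three quarters of the volume of $H\cap A_j$ lies
outside the traps selected so far in this pass. Delete the selected traps from
$A_j$ to obtain $A_{j+1}$. Lemma~\ref{lem:cube}, at intensity $\lambda_j$,
gives
\[
 |A_j\setminus A_{j+1}|\le1/\lambda_j+160\lambda_j\Rs(\lambda_j).
\]
Every listed trap, selected or not, now satisfies
$|H\cap A_{j+1}|\le1/\lambda_{j+1}$. The listed traps therefore meet
$\bigcap_jA_j$ in a null set, and it remains to sum over $j$.
\end{proof}

\begin{corollary}\label{cor:vc}
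Suppose that $\Ab$ has a trap system of finite VC dimension, and let
$0<\alpha\le1$. If $\Rs(\lambda)\lesssim\lambda^{-1-\alpha}$, then
$\Rh(\lambda)\lesssim\lambda^{-1-\alpha}(\log\lambda)^\alpha$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:wet} gives $W(\delta)\lesssim\delta^\alpha$. Regard $\Nc$ as
the restriction to $A$ of a Poisson process on $\Eb$. By the $\eps$-net theorem
of \citet{HW}, there is $C$, independent of $A$, such that for large $\lambda$,
with probability at least $1-1/\lambda$, no set $H\cap A$ of volume at least
$C\log\lambda/\lambda$ is vacant. Hence
$V(\lambda)\le W(C\log\lambda/\lambda)+|\Eb|/\lambda$. Apply
Lemma~\ref{lem:umvu}.
\end{proof}

We do not claim that the logarithmic factor is sharp.

\section{An information inequality}\label{sec:info}

The laws $\P_A$ have different supports, so the model itself has no Fisher
information. Its convex hull, however, contains many exponential families.

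\begin{lemma}\label{lem:tilt}
Let $U_1,\dots,U_n$ be removable from $A$ and let
$\theta_1,\dots,\theta_n\ge0$. The law with density proportional to
$\exp(\sum_i\theta_iY(U_i))$ with respect to $\P_A$ is a mixture of the laws
$\P_{A\setminus U_J}$, where $U_J=\bigcup_{i\in J}U_i$. All the sets
$A\setminus U_J$ belong to $\Ab$.
\end{lemma}

\begin{proof}
Since $Y(U)Y(U')=Y(U\cup U')$, the exponential equals
\[
 \prod_i\bigl(1+(e^{\theta_i}-1)Y(U_i)\bigr)
 =\sum_JY(U_J)\prod_{i\in J}(e^{\theta_i}-1).
\]
The coefficients are non-negative, so the claim follows from \eqref{eq:lik}.
\end{proof}

\begin{definition}
A statistic $S=\sum_{i\le n}a_iY(U_i)$, with real coefficients of either sign,
is \emph{$(M,D)$-local} at $A$ if the sets $U_i$ are removable from $A$ and
\[
 n\le MD,\qquad|a_i|\le M,\qquad\mu(U_i)\le M,\qquad\sum_i\Ind_{U_i}\le M .
\]
\end{definition}

\begin{theorem}\label{thm:info}
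For all $M\ge1$ and $\eps>0$ there is $D_0=D_0(M,\eps)$ with the following
property. For every class satisfying Assumption~\ref{ass}, every $\lambda>0$,
every $D\ge D_0$ and every $(M,D)$-local statistic $S$ at a member $A$,
\[
 \lambda^2\Rs(\lambda)\ge2\Cov_A(S,N)-\Var_A(S)-\eps D .
\]
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
As $S$ is $\F$-measurable,
$2\Cov_A(S,N)-\Var_A(S)=\Var_A(\lambda\hv)-\Var_A(\lambda\hv-S)$. So the hull
estimator is close to minimax as soon as, at a least favourable set, it is
close to a local statistic.
\end{remark}

\section{Exact minimax constants}\label{sec:exact}

\subsection{Classes stable under unions}

\begin{theorem}\label{thm:union}
Let $\Ab$ satisfy Assumption~\ref{ass} and be stable under finite unions. Let
$\rho$ be regularly varying at infinity with index $-\alpha\in[-1,0)$, and let
$\lambda\rho(\lambda)\to\infty$. If either
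$\Rs(\lambda)\asymp\rho(\lambda)/\lambda$ or
$\Rh(\lambda)\asymp\rho(\lambda)/\lambda$, then
\[
 \lim_{\lambda\to\infty}\frac{\Rh(\lambda)}{\Rs(\lambda)}=1 .
\]
\end{theorem}

We begin with two reductions. First, we add to $\Ab$ all limits in measure of
its members. This changes neither $\Rs$ nor $\Rh$. Indeed, by \eqref{eq:lik}
the risk of an estimator in $L^2(\P_\Eb)$ is continuous in $A$, and for $\Rs$
it suffices to consider estimators with values in $[0,|\Eb|]$. The enlarged
class is stable under countable unions and intersections, and so are the sets
removable from a given member. Second, we take $\Hc$ to contain $\Eb$ and to be
stable under finite intersections.

Write $x\preceq y$ if every trap containing $x$ contains $y$. This is a
preorder. Let $\up x=\{y:x\preceq y\}$, and let $[x]$ be the equivalence class
of $x$. The set $A\cap\up x$ is removable from $A$, and
$v_A(x)=|A\cap\up x|$. Finally put $\phi(q)=q/(1-e^{-q})$ and $\phi(0)=1$. This
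function is increasing, and $1\le\phi(q)\le1+q$.

\begin{lemma}\label{lem:mart}
Let $Q_i\subseteq U_i\subseteq A$, $i\le n$, be measurable sets with
$Q_i\cap U_l=\varnothing$ for $l<i$. With $q_i=\mu(Q_i)$, define
\begin{equation}\label{eq:S}
 S=\sum_i\phi(q_i)\,Y(U_i\setminus Q_i)\bigl(e^{-q_i}-Y(Q_i)\bigr).
\end{equation}
Then $\Var_A(S)=\Cov_A(S,N)=\sum_ie^{-\mu(U_i)}q_i\phi(q_i)$.
\end{lemma}

\begin{proof}
The factor $e^{-q_i}-Y(Q_i)$ is centred, and independent of
$Y(U_i\setminus Q_i)$ and the earlier summands. So the summands are orthogonal.
The factor has variance $e^{-q_i}(1-e^{-q_i})$, and its covariance with
$\Nc(Q_i)$ is $q_ie^{-q_i}$. Multiply these by $\phi(q_i)^2$ and $\phi(q_i)$
respectively, and by $\E_AY(U_i\setminus Q_i)=e^{q_i-\mu(U_i)}$.
\end{proof}

\begin{proposition}\label{prop:var}
We have $\hv=|\Ah|+\sum_Q|Q|/(e^{\lambda|Q|}-1)$. Here $Q$ runs over the
maximal equivalence classes among those containing an observation, and a class
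of volume zero contributes $1/\lambda$. Moreover,
\begin{equation}\label{eq:var}
 \lambda^2\Var_A(\hv)=\int_Ae^{-\lambda v_A(x)}\,
 \phi\bigl(\mu(A\cap[x])\bigr)\,\mu(dx).
\end{equation}
\end{proposition}

\begin{proof}
Exhaust $\Hc$ by increasing finite families $\Hc_n$ that contain $\Eb$ and are
stable under intersections. Each defines a preorder with finitely many classes,
a hull $\Ah_n$ and a $\sigma$-algebra $\F_n$. Knowing $\F_n$ is the same as
knowing the maximal occupied classes. Given these, their counts are Poisson
conditioned to be positive, with means $\phi(\mu(A\cap Q))$ under $\P_A$. The
classes strictly below them carry unconditioned Poisson counts, and all other
classes are vacant. Taking $A=\Eb$ gives the formula for the estimator
associated with $\Hc_n$.

For general $A$, list the classes so that higher ones come first. Let $Q_i$ be
their traces on $A$, and $U_i$ the traces of their upper sets. Since
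$\phi(q)(1-Y)-q=\phi(q)(e^{-q}-Y)$, the description above shows that
$\E_A[N\mid\F_n]-\mu(A)$ is the statistic \eqref{eq:S}. Lemma~\ref{lem:mart}
gives \eqref{eq:var} for $\Hc_n$.

As $n\to\infty$, the upper sets, classes and hulls decrease to $\up x$, $[x]$
and $\Ah$, and the order relations among the observations stabilise. Martingale
convergence and dominated convergence complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:union}]
\emph{Step 1: wet parts.} Under either hypothesis,
$W(1/\lambda)\lesssim\rho(\lambda)$. Under the first, this follows from
Theorem~\ref{thm:wet} and Potter's bounds for regularly varying functions.
Under the second, it follows from \eqref{eq:var}, which gives
$W(1/\lambda)\le e\lambda\Rh(\lambda)$. Put $D=\lambda\rho(\lambda)$ and
$w(t)=\lambda W(t/\lambda)$. By regular variation, and the trivial bound
$W\le|\Eb|$, there is a constant $C$ such that
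\begin{equation}\label{eq:w}
 w(t)\le Ct^2D\quad(t\ge1),\qquad w(\delta)\le C\delta^\alpha D .
\end{equation}
The first inequality holds for all large $\lambda$, uniformly in $t$. The
second holds for each fixed $\delta\le1$ once $\lambda$ is large. Under either
hypothesis we also have $\lambda^2\Rh\gtrsim D$. It therefore suffices to prove
that $\lambda^2\Rs\ge\lambda^2\Rh-o(D)$.

Fix $\eps>0$ with $1/\eps$ an integer, and let $A\in\Ab$ be arbitrary. None of
the constants or thresholds below depends on $A$. Write $u=\lambda v_A$, and
let $\psi$ be the integrand in \eqref{eq:var}. Then
$\psi\le(1+u)e^{-u}\le1$. By \eqref{eq:w}, $\int_A\psi\,d\mu\lesssim D$, and
there is an integer $t=t(\eps)$ such that
\[
 \int_{A\cap\{u\ge t\}}\psi\,d\mu\le\eps D .
\]
Put $K=t/\eps$, and fix $\delta>0$ so small that $Kw(\delta)\le\eps D$ for
large $\lambda$.

\emph{Step 2: cells.} The sets $A_j=\{x\in A:u(x)\ge j\eps\}$ belong to $\Ab$,
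since $A_j$ arises from $A$ by deleting all traps with $\mu(H\cap A)<j\eps$.
For $j=0,\dots,K-1$ in turn, start from $B=A_j$ and repeat the following step
for as long as possible. Choose $x\in B\setminus A_{j+1}$ with
$\mu(B\cap\up x)\ge\delta$, record the pair
\[
 U=A\cap\up x,\qquad Q=B\cap\up x,
\]
and replace $B$ by $B\setminus U$. The set $B$ stays in $\Ab$. Since $u$
decreases along the order, $U$ does not meet $A_{j+1}$.

Number the recorded pairs $(U_i,Q_i)$, $i\le n$, in the order of their
appearance. They have the following properties.
\begin{enumerate}
\item[(a)] $Q_i\cap U_l=\varnothing$ for $l<i$. In particular the $Q_i$ are
disjoint subsets of $\{u<t\}$ of mass at least $\delta$, so
$n\le w(t)/\delta$.
\item[(b)] Both $U_i$ and $U_i\setminus Q_i$ are removable from $A$. The latter
is the intersection of the removable sets $U_i$ and $A\setminus B$, for the set
$B$ current at that step. Here union stability is essential.
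\item[(c)] $\mu(U_i)\le t$, and $\mu(U_i)\le u(y)+\eps$ for all $y\in Q_i$.
\item[(d)] The $Q_i$ cover $A\cap\{u<t\}$ up to a set of mass at most $\eps D$.
\end{enumerate}
For (d), consider the set $B$ at the end of round $j$. Every point of
$B\setminus A_{j+1}$ has $\lambda v_B<\delta$. As $B$ is itself a member of the
class, these points have mass at most $w(\delta)$. There are $K$ rounds.

\emph{Step 3: bounded overlap.} Let $P$ be the set of points that lie in more
than $L$ of the sets $U_i$. It is a finite union of intersections of the $U_i$,
hence removable. By (a), (c) and \eqref{eq:w}, we can fix $L$ so that
$\mu(P)\le nt/L\le\eps D$. Put $A'=A\setminus P$, $U_i'=U_i\setminus P$ and
$Q_i'=Q_i\setminus P$. Let $S$ be the statistic \eqref{eq:S} formed from these
sets, with $q_i=\mu(Q_i')$. Its summands can be written as
\[
 \phi(q_i)\bigl(e^{-q_i}Y(U_i'\setminus Q_i')-Y(U_i')\bigr).
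\]
Hence $S$ is $(M,D)$-local at $A'$, for some $M$ independent of $\lambda$
and $A$.

\emph{Step 4: conclusion.} By construction, if $y\in Q_i'$ then
$A\cap[y]\subseteq Q_i'$, so $\phi(q_i)\ge\phi(\mu(A\cap[y]))$. With (c), this
gives $e^{-\mu(U_i')}\phi(q_i)\ge e^{-\eps}\psi(y)$ on $Q_i'$.
Theorem~\ref{thm:info} and Lemma~\ref{lem:mart}, both applied at $A'$, yield
for large $\lambda$
\[
 \lambda^2\Rs\ge e^{-\eps}\int_{\bigcup_iQ_i'}\psi\,d\mu-\eps D
 \ge e^{-\eps}\bigl(\lambda^2\Var_A(\hv)-3\eps D\bigr)-\eps D .
\]
Take the supremum over $A$, recall that $\lambda^2\Rh\lesssim D$, and let
$\eps\to0$.
\end{proof}

\subsection{Finite convex geometries}

Now let $\Eb$ be finite, with counting measure. Each element of $A$ is observed
with probability $p=1-e^{-\lambda}$. Write $\wrap(F)$ for the smallest member
containing $F$.

The class is a \emph{convex geometry} if it has the anti-exchange property: for
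a member $B$ and distinct $x,y\notin B$, the relations $x\in\wrap(B\cup\{y\})$
and $y\in\wrap(B\cup\{x\})$ do not both hold. Equivalently, every member other
than $\Eb$ can be enlarged to a member by adding one point, see \citet{EJ}. The
\emph{Carath\'eodory number} is at most $k$ if $x\in\wrap(F)$ always implies
$x\in\wrap(F')$ for some $F'\subseteq F$ with $|F'|\le k$. A point $x$ of a
member $B$ is \emph{extreme} if $B\setminus\{x\}\in\Ab$. Let $N_\partial$ be
the number of extreme points of $\Ah$.

\begin{theorem}\label{thm:finite}
In a finite convex geometry, $\hv=|\Ah|+N_\partial(1-p)/p$ and
$\Var_A(\hv)=\E_A[N_\partial](1-p)/p^2$. For all $k\ge1$, $\lambda>0$ and
$\eps>0$ there is $C=C(k,\lambda,\eps)$ such that every finite convex geometry
of Carath\'eodory number at most $k$ satisfies
\[
 (1-\eps)\Rh(\lambda)-C\le\Rs(\lambda)\le\Rh(\lambda).
\]
\end{theorem}

The proof is given in the Appendix. The theorem covers the lower sets of every
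finite partial order ($k=1$), its order-convex subsets ($k=2$), the subtrees of
a tree ($k=2$), and the traces of convex sets on an arbitrary finite subset of
$\R^d$ ($k=d+1$), such as a grid of pixels.

\section{Classes of sets}\label{sec:classes}

\subsection{Monotone sets}

Let $\Ab$ consist of the compact sets $A\subseteq[0,1]^d$, $d\ge2$, such that
$y\in A$ and $0\le x\le y$ coordinatewise imply $x\in A$. Open upper orthants
with rational corners form a trap system, and $\preceq$ is the coordinatewise
order. The hull is the free disposal hull of econometrics. By
Proposition~\ref{prop:var}, $\hv=|\Ah|+N_\partial/\lambda$, where $N_\partial$
counts the Pareto optimal observations.

\begin{corollary}
For monotone sets, $\Rs(\lambda)\sim\Rh(\lambda)\asymp\lambda^{-1-1/d}$. For
$d=2$,
\[
 \Rs(\lambda)\sim\sqrt{\pi/2}\;\lambda^{-3/2}.
\]
\end{corollary}

\begin{proof}
Let $\Delta_s=\{z\ge0:\sum_iz_i\le s\}$ and $t=|\Delta_s|=s^d/d!$. For $x\in A$
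we have $(t-v_A(x))_+\le|\{z\in\Delta_s:x+z\notin A\}|$. For $z\ge0$, the set
$\{x\in A:x+z\in A\}$ is a translate of $A\cap\up z$. Hence
$|\{x\in A:x+z\notin A\}|=|A\setminus\up z|\le\sum_iz_i$. Fubini's theorem
gives
\[
 \int_A(t-v_A(x))_+\,dx\le\int_{\Delta_s}\sum_iz_i\,dz
 =\frac d{d+1}(d!)^{1/d}\,t^{1+1/d}.
\]
Since $e^{-\lambda v}=\int_0^\infty\lambda^2e^{-\lambda t}(t-v)_+\,dt$, formula
\eqref{eq:var} yields $\Rh(\lambda)\le c_d\lambda^{-1-1/d}$, where
$c_d=(d!)^{1/d}\Gamma(1+1/d)$. On the other hand,
\[
 \Var_{\Delta_1}(\hv)=\frac1\lambda\int_0^1\frac{(1-s)^{d-1}}{(d-1)!}
 e^{-\lambda s^d/d!}\,ds\sim\frac{c_d}{(d-1)!}\,\lambda^{-1-1/d}.
\]
So Theorem~\ref{thm:union} applies. For $d=2$ the two bounds agree, and
$c_2=\sqrt{\pi/2}$.
\end{proof}

\subsection{Star-shaped sets with a H\"older boundary}

Let $\Eb$ be the unit ball in $\R^d$, $d\ge2$. Let $\Ab$ consist of
$\varnothing$ and the sets $\{r\omega:|\omega|=1,\ 0\le r\le g(\omega)\}$ with
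$0\le g\le1$ and $|g(\omega)-g(\omega')|\le L|\omega-\omega'|^\beta$, where
$L>0$ and $0<\beta\le1$. The class is stable under finite unions. For $r>0$ we
have $\up(r\omega)=\{r'\omega':r'\ge r+L|\omega-\omega'|^\beta\}$.

Put $\alpha=\beta/(\beta+d-1)$ and $s=g(\omega)-r$. The set
$A\cap\up(r\omega)$ contains all $r'\omega'$ with
$L|\omega-\omega'|^\beta\le s/4$ and $s/2\le r'-r\le3s/4$. So
$v_A(r\omega)\gtrsim g(\omega)^{d-1}s^{1/\alpha}$, while for $A=\Eb$ we have
$v_A(r\omega)\lesssim s^{1/\alpha}$. Integrating \eqref{eq:var} in polar
coordinates gives $\Rh\asymp\lambda^{-1-\alpha}$. By Theorem~\ref{thm:union},
$\Rh\sim\Rs$.

\subsection{Classes generated by simple traps}

Corollary~\ref{cor:vc} applies whenever the traps are semialgebraic sets of
bounded complexity, and for every finite reference measure. Half-spaces give
the convex sets, and balls of radius $r$ give the $r$-convex sets. Cones,
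strips and ellipsoids are other possible choices. For each such class, no
estimator has a better polynomial exponent than the hull estimator, whatever
that exponent may be.

\subsection{Classes for which the hull is not optimal}

\begin{proposition}
There is a class satisfying Assumption~\ref{ass} for which
$\Rs(\lambda)\asymp\lambda^{-3/2}$ and $\Rh(\lambda)\gtrsim\lambda^{-4/3}$.
\end{proposition}

\begin{proof}
Divide the unit interval into blocks, with $2^j$ blocks of length $4^{-j}$ in
generation $j\ge1$. Cut each such block into $2^{9j}$ equal cells. A set is a
member if it meets each block of generation $j$ either in the whole block or in
a union of at most $2^j$ cells. We call the block full or sparse accordingly.
Lemma~\ref{lem:cube}, applied to the blocks of the first generation with
$4^{-j}\le1/\lambda$, gives $\Rs\gtrsim\lambda^{-3/2}$.

For the upper bound we estimate each block separately. If
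$2^j\le\lambda^{1/4}$, use the hull estimator of the block. The expected
missing volume in the block is $O(2^j/\lambda)$. For a sparse block this holds
because each cell contributes at most $1/\lambda$. For a full block it follows
from Markov's inequality, since the intensity needed to hit $2^j+1$ cells has
mean $O(8^j)$. By Lemma~\ref{lem:umvu} these blocks contribute a variance of
order at most $\sum_{2^j\le\lambda^{1/4}}4^j/\lambda^2\lesssim\lambda^{-3/2}$.

For a later block $b$, use $|b|(1-Y(b))/(1-e^{-\lambda|b|})$, which is at most
$2\lambda^{-1/2}$. On full blocks it is unbiased, with total variance at most
$\sum_j8^{-j}/(e^{\lambda4^{-j}}-1)\lesssim\lambda^{-3/2}$. The later sparse
blocks meet $A$ in a total volume of at most $\lambda^{-2}$, so their mean
squared error is $O(\lambda^{-2})$. Thus $\Rs\lesssim\lambda^{-3/2}$.

Finally take $A=\Eb$ and the first $j$ with $m=\lambda4^{-j}\le2^{j-1}$, so
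that $m\asymp2^j\asymp\lambda^{1/3}$. In a block $b$ of this generation, the
number of occupied cells, truncated at $2^j+1$, is $\F$-measurable. It equals
$\Nc(b)$ except with probability $O(2^{-7j})$. By the Cauchy--Schwarz
inequality, $\E\Var(\Nc(b)\mid\F)=O(m^22^{-7j/2})=o(1)$. Hence
$\Var\E[\Nc(b)\mid\F]=m-o(1)$. The blocks are independent, so
$\lambda^2\Rh\gtrsim2^jm\asymp\lambda^{2/3}$.
\end{proof}

Thus neither union stability in Theorem~\ref{thm:union} nor the VC condition in
Corollary~\ref{cor:vc} can simply be omitted. The remaining hypotheses are
needed as well.

\begin{proposition}
\textup{(i)} There is a class stable under unions and intersections with
$\limsup_\lambda\Rh(\lambda)/\Rs(\lambda)\ge2$.
\textup{(ii)} For fixed $p<1/2$ there is a sequence of finite convex geometries
along which $\Rh\to\infty$ and $\limsup\Rs/\Rh\le2p$.
\end{proposition}

\begin{proof}
(i) We construct generations $j=1,2,\dots$ inductively. Generation $j$ has a
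lower and an upper layer, each of volume $\eps_j=2^{-j^2}$ and cut into $n_j$
equal cells. The earlier generations have finitely many cells. We can therefore
choose $\lambda_j\ge j/\eps_j$ so that their volume is estimated, by that of
the occupied cells, with risk at most $\eps_j/(j\lambda_j)$.

Put $\theta=\lambda_j^{-3}$, $K=\lceil2/\theta^2\rceil$ and
$n_j\ge jK\lambda_j$. Join each lower cell to $K$ independent uniform upper
cells. Since $4^{n_j}(1-\theta)^{K\theta n_j}<1$, there is an outcome in which
any two sets of at least $\theta n_j$ cells, one in each layer, are joined by
an edge. Fix it. The members are the unions of cells that contain, with each
upper cell, all its lower neighbours. On generation $j$ we have
$\lambda_jv_\Eb\le2/j$, so \eqref{eq:var} gives
$\lambda_j^2\Rh(\lambda_j)\ge(2-o(1))b$, where $b=\lambda_j\eps_j$.

Now estimate the mass of $A$ in the upper layer, say $a$, by its number of
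points. Estimate the mass in the lower layer by $b$ if an upper point is seen,
and by its number of points otherwise. Every member either misses less than a
fraction $\theta$ of the lower layer or contains less than a fraction $\theta$
of the upper one. So the error caused by answering $b$ has second moment at
most $\max(b^2\theta^2,b^3\theta)\le1$. The remaining error has second moment
at most $a+e^{-a}b\le b+1$. The later generations, estimated by counting,
contribute $o(b)$. Hence $\lambda_j^2\Rs(\lambda_j)\le(1+o(1))b$.

(ii) Let $\Eb=\{1,\dots,k^2\}$, and let the members be the sets
$\{1,\dots,\theta\}\cup I$ with $\theta\ge0$ and $|I|\le k$. This class is
intersection stable, and the smallest missing point can always be added. For
$A=\Eb$ the largest $k+1$ observed elements are extreme, so
$\Rh\ge(1-o(1))k(1-p)/p^2$ as $k\to\infty$.

Let $j=\lceil2pk\rceil$. Scan $\Eb$ downwards until the $j$th observed element,
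say $X$, and estimate $|A|$ by $X-1+j/p$. If fewer elements are observed, use
their number divided by $p$. Unless $X>\theta$, the error is the number of
observed elements scanned, divided by $p$, minus the number of elements of $A$
scanned. By Wald's identities this has second moment at most $j(1-p)/p^2$. The
event $X>\theta$ requires $j$ observed elements in $I$. Its probability is
exponentially small in $k$, and the error on it is $O(k^2)$.
\end{proof}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:info}}

We use two facts about a functional $F$ of a Poisson process with finite
intensity measure $\mu$. Write $\nabla_xF=F(\Nc+\delta_x)-F(\Nc)$.

First, if $|\nabla_xF|\le\beta$ and $\int(\nabla_xF)^2\mu(dx)\le\gamma$, then
by \citet[Proposition~3.1]{Wu}
\begin{equation}\label{eq:wu}
 \P(|F-\E F|>r)\le2\exp\Bigl(-\frac r{2\beta}
 \log\Bigl(1+\frac{\beta r}\gamma\Bigr)\Bigr).
\end{equation}
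Second, suppose that $\E F=0$, $\Var F=1$, $|\nabla_xF|\le f(x)$ and
$|\nabla_x\nabla_yF|\le g(x,y)$, with $f$ and $g$ bounded and deterministic. By
\citet[Theorem~1.1]{LPS}, the Wasserstein distance between $F$ and a standard
normal variable is at most a universal constant times
\begin{equation}\label{eq:lps}
 \Bigl(\int f(x)f(y)g(x,z)g(y,z)\,d\mu^3\Bigr)^{1/2}
 +\Bigl(\int g(x,z)^2g(y,z)^2\,d\mu^3\Bigr)^{1/2}+\int f^3\,d\mu .
\end{equation}

Suppose that the theorem fails for some $M$ and $\eps$, along a sequence of
models with $D\to\infty$. All limits below are along this sequence. Put
$U=\bigcup_iU_i$ and $G=\sum_i|a_i|Y(U_i)$, and let
\[
 X=(X_1,X_2,X_3)=D^{-1/2}\bigl(G-\E_AG,\ S-\E_AS,\ \Nc(U)-\mu(U)\bigr).
\]

\emph{Step 1: a normal limit.} Let $F$ be a fixed linear combination of the
coordinates of $X$. By locality, $|\nabla_xF|\le CD^{-1/2}\Ind_U(x)$ and
$\mu(U)\le M^2D$. Also $|\nabla_x\nabla_yF|\le CD^{-1/2}$, and this difference
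vanishes unless $x$ and $y$ lie in a common $U_i$. For each $x$, the set of
such $y$ has mass at most $M^2$. Hence \eqref{eq:lps} is $O(D^{-1/2})$, and
\eqref{eq:wu} shows that every exponential moment of $X$ is bounded along the
sequence.

Pass to a subsequence along which the covariance matrix of $X$ under $\P_A$
tends to a limit $\Sigma$. By the Cram\'er--Wold device, $X$ converges in law
to $N(0,\Sigma)$; directions with limiting variance zero need no argument.

\emph{Step 2: a regular family of mixtures.} Fix $c>0$. For $|s|\le c$, let
$\Q_s$ have density proportional to $\exp(cX_1+sX_2)$ with respect to $\P_A$.
An exponential tilt of a normal law has the same covariance. Step~1 and uniform
integrability therefore show that, uniformly in $|s|\le c$,
\begin{equation}\label{eq:mom}
 \E_{\Q_s}X=O(1),\qquad\Cov_{\Q_s}(X)\to\Sigma .
\end{equation}
The coefficient of $Y(U_i)$ in the exponent is $(c|a_i|+sa_i)/\sqrt D\ge0$. By
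Lemma~\ref{lem:tilt}, $\Q_s$ is the law of the data when the unknown set $B$ is
drawn from a prior $\Pi_s$ on $\Ab$, with $A\setminus U\subseteq B\subseteq A$.

\emph{Step 3: the volume concentrates under the prior.} Given $B$, the count
$\Nc(U)$ is Poisson with mean $\mu(B)-\mu(A\setminus U)$. So the prior mean of
$\mu(B)$ is $m(s)=\mu(A\setminus U)+\E_{\Q_s}\Nc(U)$. By \eqref{eq:mom}, its
prior variance is
\[
 \Var_{\Q_s}\Nc(U)-\E_{\Q_s}\Nc(U)
 =\bigl(\mu(U)+o(D)\bigr)-\bigl(\mu(U)+O(\sqrt D)\bigr)=o(D).
\]
Let $T$ be any estimator of $\mu(B)$, with maximal risk $r$ over $\Ab$. The
triangle inequality gives, uniformly in $|s|\le c$ and in $T$,
\begin{equation}\label{eq:tri}
 \bigl(\E_{\Q_s}(T-m(s))^2\bigr)^{1/2}\le\sqrt r+o(\sqrt D).
\end{equation}

\emph{Step 4: the information bound.} The exponential family $(\Q_s)$ has
Fisher information $I(s)=\Var_{\Q_s}X_2=\Sigma_{22}+o(1)$. Moreover
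$m'(s)=\Cov_{\Q_s}(\Nc(U),X_2)=\sqrt D(\Sigma_{23}+o(1))$. The van Trees
inequality \citep{GL}, for the density $\nu(s)=c^{-1}\cos^2(\pi s/2c)$ on
$[-c,c]$, states that
\[
 \int\E_{\Q_s}(T-m(s))^2\,\nu(s)\,ds\ge
 \frac{\bigl(\int m'\nu\bigr)^2}{\int I\nu+\pi^2/c^2}.
\]
Combining it with \eqref{eq:tri}, we obtain
\[
 \liminf\frac{\lambda^2\Rs}{D}\ge\frac{\Sigma_{23}^2}{\Sigma_{22}+\pi^2/c^2}
 \ge2\Sigma_{23}-\Sigma_{22}-\frac{\pi^2}{c^2}.
\]
Since $\Cov_A(S,N)=\Cov_A(S,\Nc(U))$, the quantity
$(2\Cov_A(S,N)-\Var_AS)/D$ tends to $2\Sigma_{23}-\Sigma_{22}$. Choosing $c$
with $\pi^2/c^2<\eps$ gives a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $\xi$ be the set of observed elements, and put $\xi_x=\Ind(x\in\xi)$. In
terms of removable sets, the anti-exchange property reads as follows.
\begin{itemize}
\item[$(*)$] If distinct points $x,y$ lie in a removable set $U$, then some
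removable subset of $U$ contains exactly one of them.
\end{itemize}
It has two consequences. Every non-empty removable set contains an extreme
point. If $U$ is minimal among the removable sets containing $x$, then
$U\setminus\{x\}$ is a union of removable sets, and so is removable.

\emph{Step 1: the estimator.} By the first consequence, $\Ah=B$ if and only if
$\xi$ is contained in $B$ and contains all its extreme points. Given $\Ah$, the
count at an extreme point thus has mean $\lambda/p$, and the count at any other
point of $\Ah$ has mean $\lambda$. This proves the formula for $\hv$.

For $x\in A$ and $L\le\infty$, let $h_x^L$ be the indicator that some removable
set $U\ni x$ has $|U|\le L$ and $U\cap\xi\subseteq\{x\}$. It does not depend on
$\xi_x$. Write $h_x=h_x^\infty=\Ind(x\notin\wrap(\xi\setminus\{x\}))$. Then
\[
 N_\partial=\sum_{x\in A}h_x\xi_x,\qquad
 \hv-|A|=\frac1p\sum_{x\in A}h_x(\xi_x-p).
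\]

For each $L$ the variables $h_x^L(\xi_x-p)$ are orthogonal. To see this, take
$x\ne y$ and fix all the other indicators arbitrarily. The conditional mean of
the product vanishes unless $h_x^L$ depends on $\xi_y$ and $h_y^L$ depends on
$\xi_x$. In that case there is a removable set of size at most $L$ that
contains $x$ and $y$ and no other observed point. By $(*)$, one of $h_x^L$ and
$h_y^L$ is then identically one, a contradiction. In particular,
\[
 \Var_A(\hv)=\frac{1-p}p\sum_{x\in A}\E_Ah_x=\frac{1-p}{p^2}\,\E_AN_\partial .
\]
From now on let $A$ maximise $\sum_{x\in A}\E_Ah_x$, and call the maximum $D$.
Thus $\Rh=D(1-p)/p$.

\emph{Step 2: few points are shallow.} Every member has at most $D$ extreme
points, because $h_x\equiv1$ at such a point. Let $v(x)$ be the least size of a
set that is removable from $A$ and contains $x$. Put $A_0=A$, and obtain
$A_{i+1}$ from $A_i$ by deleting its extreme points. A removable set that meets
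$A_t$ contains an extreme point of each of $A_0,\dots,A_t$. Therefore
\begin{equation}\label{eq:peel}
 |\{x\in A:v(x)\le t\}|\le|A\setminus A_t|\le tD,\qquad t=1,2,\dots
\end{equation}

\emph{Step 3: small removable sets suffice.} Fix $x\in A$. Consider the
hypergraph whose edges are the sets $F\subseteq A\setminus\{x\}$ with
$|F|\le k$ and $x\in\wrap(F)$. By the Carath\'eodory condition, $h_x=1$ if and
only if $\xi$ contains no edge. For the same reason, the minimal removable sets
containing $x$ are exactly the sets $T\cup\{x\}$ with $T$ a minimal
transversal, that is, a minimal set meeting every edge.

Take a maximal family of disjoint edges, say $m$ of them. Their union is a
transversal, so $v(x)\le km+1$. Also $\E_Ah_x\le(1-p^k)^m$. Together with
\eqref{eq:peel}, this shows that for some $t=t(k,p,\eps)$
\begin{equation}\label{eq:deep}
 \sum_{x:\,v(x)>t}\E_Ah_x\le\eps D .
\end{equation}

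We next claim that for each $\gamma>0$ there is $\ell(k,p,\gamma)$ with the
following property. In any hypergraph with edges of size at most $k$, the
probability that $\xi$ contains no edge, and yet meets every transversal of
size at most $\ell$, is at most $\gamma$.

The proof is by induction on $k$. The claim is trivial if there are no edges or
if the empty set is an edge, which settles $k=0$. Choose $m$ with
$(1-p^k)^m\le\gamma$. If there are $m$ disjoint edges, we are done. Otherwise
there is a transversal $T$ with $|T|\le km$. Condition on $\xi\cap T=I$, and
apply the induction hypothesis to the sets $F\setminus T$, where $F$ runs over
the edges with $F\cap T\subseteq I$. These have size at most $k-1$. A
transversal for them that lies outside $T$ and avoids $\xi$, together with
$T\setminus I$, is a transversal of the original hypergraph that avoids $\xi$.
So $\ell(k,p,\gamma)=km+\ell(k-1,p,\gamma)$ will do.

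With $L=\ell(k,p,\eps/t)+1$ we get $\E_A(h_x-h_x^L)\le\eps/t$ for every $x$. By
\eqref{eq:peel} and \eqref{eq:deep},
\begin{equation}\label{eq:small}
 \sum_{x\in A}\E_Ah_x^L\ge(1-2\eps)D .
\end{equation}

\emph{Step 4: bounded overlap.} A hypergraph with edges of size at most $k$ has
at most $k^L$ minimal transversals of size below $L$: build one by repeatedly
choosing a point of the first edge not yet met. Let $O_x$ be the union of the
minimal removable sets that contain $x$ and have size at most $L$. Then
$|O_x|\le Lk^L$, and by \eqref{eq:peel} at most $LD$ of these sets are
non-empty.

At most $L^2k^LD/M_0$ points lie in more than $M_0$ of the sets $O_x$. Each of
these points lies in a removable set of size at most $L$. Delete one such set
for each of them, and call the resulting member $A'$. For
$M_0=L^3k^L/\eps$ we have $|A\setminus A'|\le\eps D$.

Keep the functions $h_x^L$ as they were defined for $A$, and consider under
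$\P_{A'}$ the statistic
\[
 S=\frac\lambda p\sum_{x\in A'}h_x^L(\xi_x-p).
\]
We have
$h_x^L(\xi_x-p)=(1-p)\max_UY(U\setminus\{x\})-\max_UY(U)$, where $U$ runs over
the at most $k^L$ sets that make up $O_x$ and an empty maximum is zero. Both
$U$ and $U\setminus\{x\}$ are removable, and they may be replaced by their
traces on $A'$. Expanding the maxima by inclusion--exclusion shows that $S$ is
$(M,D)$-local at $A'$, with $M=M(k,\lambda,\eps)$.

\emph{Step 5: conclusion.} The orthogonality from Step~1 also holds under
$\P_{A'}$, since the other indicators were arbitrary there. Moreover
$\Cov(\xi_x,\Nc(\{x\}))=\lambda(1-p)$. As $h_x^L$ is decreasing in $\xi$, we
have $\E_{A'}h_x^L\ge\E_Ah_x^L$. Hence \eqref{eq:small} gives
\[
 \Var_{A'}(S)=\Cov_{A'}(S,N)
 =\lambda^2\,\frac{1-p}p\sum_{x\in A'}\E_{A'}h_x^L
 \ge(1-3\eps)\lambda^2\Rh .
\]
Apply Theorem~\ref{thm:info} with tolerance $\eps\lambda^2(1-p)/p$. It yields
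$\Rs\ge(1-4\eps)\Rh$ whenever $D\ge D_0(k,\lambda,\eps)$. For smaller $D$, the
risk $\Rh$ is bounded by a constant $C(k,\lambda,\eps)$. Replacing $\eps$ by
$\eps/4$ completes the proof. \qed

\end{document}
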